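# The Price of Linear Disclosure: Gaussian Persuasion Beyond Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with a Gaussian state and a quadratic cost loses nothing by signaling linearly. This is what allows a disclosure policy to be learned efficiently against unknown receivers. We determine what remains of this when the sender's cost is the square of an arbitrary norm. If the state is disclosed once, the worst-case cost ratio between the best linear policy and the best of all policies lies between $K^2$ and $12K^2$, where $K$ is the K-convexity constant of the norm. If the state is Gauss–Markov and is disclosed over two or more periods, the ratio is exactly the square of the Gaussian type 2 constant. In dimension $d$, the two worst cases are $\Theta(\log^2 d)$ and $\Theta(d)$. We then give polynomial-time online algorithms with $\mathcal O(\sqrt T)$ approximate regret. With one period, the sender comes within a factor $2$ of the best linear policy and $\mathcal O(\log^2 d)$ of the best policy. With several periods, it comes within a factor $2d$ of the best policy. No algorithm that evaluates the cost polynomially many times, whatever policies it uses, can improve the factor $2$, or improve the factor $2d$ by more than $\mathcal O(\log d)$.

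## I. INTRODUCTION

Providers of information rarely measure their losses in mean square. Consider a grid operator that publishes load forecasts for many locations, and a supplier that schedules production in response. The operator may pay for the total absolute imbalance, or for the imbalance at the worst location. It may not know the supplier's objective. Moreover, load persists, so what is published in the morning is still known in the afternoon. The operator would like to know whether linear summaries of its data are good enough, and whether it can learn good ones.

Bayesian persuasion [2] models such a situation as a game in which the sender commits to a signaling policy. With a Gaussian prior and quadratic costs, linear policies are optimal, both in one period [3] and for Gauss–Markov states [4]. Later work kept the costs quadratic and relaxed the prior [5] or the receiver's rationality [6]. For other costs, optimal policies can be nonlinear [7], as they are in Witsenhausen's control problem [8]. To our knowledge, the resulting loss from linear signaling had not been quantified.

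Online persuasion of unknown receivers was first studied for finitely many states [9], [10]. The work closest to ours is that of Velicheti, Bastopcu, Etesami and Başar [1], who reduced the Gaussian quadratic case to online convex optimization. For general convex costs, they considered only linear policies, and their rounding error grows with the dimension. They left unrestricted policies, better rounding, and Markovian states as open directions.

We address all three. First, we identify the price of linearity for every norm. Its behavior changes as soon as the sender speaks twice about the same state. For the $\ell_{3/2}$ norm on $\mathbb R^n$, for instance, it is bounded with one period and at least of order $n^{1/3}$ with two. Second, we give a dimension-free rounding scheme for convex costs, and online algorithms that compete with all policies. Finally, we prove lower bounds that hold even for algorithms using nonlinear policies. For squared norms, the cost ratios are as follows.

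| | One period | Two or more periods |
|---|---|---|
| Price of linearity for the norm $X$ | between $K(X)^2$ and $12K(X)^2$ | exactly $\tau(X)^2$ |
| Worst case in dimension $d$ | $\Theta(\log^2d)$ | $\Theta(d)$ |
| Efficient learning | $2$ against linear policies, $12K(X)^2$ against all | $2d$ against all |
| Limit of efficient learning | $2$ against linear policies | $\Omega(d/\log d)$ against all |

Several of our tools are borrowed. The constants $K$ and $\tau$ come from Banach space theory [11]–[15]. Replacing a random vector by a Gaussian one at the price of the type 2 constant is classical [15], and was used for quadratic maximization in [16]. Our query bounds adapt the idea of hiding spikes on a Euclidean ball [17]. The relaxation in Section III-A modifies the parametrization of [1].

*Notations.* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of a space $X=(\mathbb R^n,\|\cdot\|)$. The operator and Frobenius norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The vectors $\xi,\xi'$ are independent standard Gaussians. Euclidean projection onto a set $\mathscr K$ is $\Pi_{\mathscr K}$. The letter $C$ denotes absolute constants, and $C_p$ depends only on $p$.

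## II. SYSTEM MODEL AND PROBLEM FORMULATION

A game lasts $H$ periods. The state $\omega_j\in\mathbb R^d$ follows $\omega_{j+1}=A_j\omega_j+w_j$, where $\omega_1,w_1,w_2,\dots$ are independent centered Gaussians. Let $\Sigma_j=\operatorname{Cov}(\omega_j)$. The case $H=1$ is the setting of [1]. The game proceeds as follows.

- The sender commits to a policy $\eta$. Its signal $y_j$ is a Borel function of $\omega_1,\dots,\omega_j$ and an independent private random seed. The policy is *linear* if these functions are linear and the seed is Gaussian.
- The receiver sees $y_1,\dots,y_j$ and minimizes $\mathbb E|Q\omega_j+Ru_j|^2$, where $R$ has full column rank. Thus $u_j=-\Lambda m_j$, where $m_j=\mathbb E[\omega_j\mid y_1,\dots,y_j]$ and $\Lambda=(R^\top R)^{-1}R^\top Q$.
- The sender pays a convex cost $v_j(\omega_j,u_j)\ge0$.

Put $e_j=\omega_j-m_j$, $z_j=(m_j,e_j)$ and $\varphi_j(m,e)=v_j(m+e,-\Lambda m)$. The sender's expected cost is
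$$J(\eta)=\sum_{j=1}^H\mathbb E\,\varphi_j(z_j).$$
Let $\mathrm{OPT}$ and $\mathrm{LIN}$ be its infima over all policies and over linear policies.

An *$X$-cost* has the form $v_j(\omega,u)=\|Q_j\omega+R_ju\|^2+|Q_j'\omega+R_j'u|^2$. It gives
$$\varphi_j(z)=\|B_jz\|^2+|B_j'z|^2. \tag{1}$$
Every choice of matrices $B_j,B_j'$ arises from the receiver who plays $u_j=m_j$, and all our lower bounds use this receiver. For Euclidean $X$, these are the usual quadratic costs.

**Definition 1.** The *price of linearity* $P_H(X)$ is the least $\alpha$ such that $\mathrm{LIN}\le\alpha\,\mathrm{OPT}$ in every $H$-period game with an $X$-cost.

### A. Linear Policies

With the convention $A_0=S_0=O$, let
$$\mathscr S=\{(S_1,\dots,S_H):\ A_{j-1}S_{j-1}A_{j-1}^\top\preceq S_j\preceq\Sigma_j\text{ for all }j\}.$$

**Lemma 1** ([3], [4]). *Under any policy, the matrices $S_j=\operatorname{Cov}(m_j)$ form an element of $\mathscr S$, and $\operatorname{Cov}(z_j)=\operatorname{diag}(S_j,\Sigma_j-S_j)$. Every element of $\mathscr S$ is induced by an explicit linear policy.*

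Appendix A gives a short proof. We also use the following comparison. If $\Gamma,\Gamma'$ are centered Gaussian vectors and $\varphi$ is convex, then
$$\operatorname{Cov}\Gamma\preceq\operatorname{Cov}\Gamma'\quad\Longrightarrow\quad\mathbb E\varphi(\Gamma)\le\mathbb E\varphi(\Gamma'). \tag{2}$$
This is Jensen's inequality, since $\Gamma'$ has the law of $\Gamma$ plus independent centered noise.

### B. Two Constants of a Norm

For $x\sim\mathcal N(0,I_k)$ and a square-integrable map $F$ on $\mathbb R^k$, the *linear part* of $F$ is $F^{\rm lin}(x)=Vx$, where $V=\mathbb E[F(x)x^\top]$.

**Definition 2.** The Gaussian *K-convexity constant* $K(X)$ and *type 2 constant* $\tau(X)$ are the least numbers such that
$$\mathbb E\|F^{\rm lin}(x)\|^2\le K(X)^2\,\mathbb E\|F(x)\|^2,\qquad \mathbb E\Big\|\sum_ig_iv_i\Big\|^2\le\tau(X)^2\sum_i\|v_i\|^2$$
for all $k$, all $F:\mathbb R^k\to X$, and all finite families $v_i\in X$. Here the $g_i$ are independent standard Gaussians.

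Both constants are at least $1$, and equal $1$ for Euclidean $X$. We use three known facts to evaluate our bounds.

- **(F1)** $K(X)\le C\log(n+1)$ for every $X$ [11]. For every $n$, some $X$ has $K(X)\ge C^{-1}\log(n+1)$ [12]. These results are often stated with random signs, which changes $K$ by at most an absolute factor [13].
- **(F2)** $K$ is bounded on a family of spaces if and only if the family does not contain all the spaces $\ell_1^k$ with uniformly bounded distortion [14]. In particular, it is bounded on $\{\ell_q^n\}_{n\ge1}$ for fixed $1<q<\infty$.
- **(F3)** $\tau(X)^2\le n$, by John's ellipsoid theorem.

## III. THE PRICE OF LINEARITY

### A. Relaxing the Static Game

Let $H=1$. After a linear change of variables, we may assume $\Sigma_1=I$. Let $\mathscr W=\{W:O\preceq W\preceq I\}$. A linear policy with $\operatorname{Cov}(m)=S$ costs
$$L(S)=\mathbb E\,\varphi\big(S^{1/2}\xi,(I-S)^{1/2}\xi'\big),$$
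which need not be convex in $S$.

The relaxation in [1] is $\mathbb E\varphi(W\xi,(I-W)\xi)$. It can vanish even when every policy is costly: for $\varphi=|m-e|^2$, all policies cost $d$, while $W=I/2$ gives $0$. We avoid this by using independent copies in the two arguments:
$$\Phi(W)=\mathbb E\,\varphi\big(W\xi,(I-W)\xi'\big).$$
The function $\Phi$ is convex on $\mathscr W$.

We say that $\varphi$ has *growth* $p\ge1$ if $\bar\varphi(z)=\varphi(z)+\varphi(-z)$ satisfies $\bar\varphi(\lambda z)\le\lambda^p\bar\varphi(z)$ for all $\lambda\ge1$. This covers every convex cost that is positively homogeneous of degree $p$, symmetric or not. Huber losses and $X$-costs have growth $2$.

**Lemma 2.** *Let $\varphi\ge0$ be convex with growth $p$, and let $S(W)=W^2\big(W^2+(I-W)^2\big)^{-1}$. For every $W\in\mathscr W$,*
$$\Phi(W)\le L(W)\qquad\text{and}\qquad L(S(W))\le2^{p/2}\,\Phi(W).$$

*Proof.* The first inequality follows from (2), since $W^2\preceq W$ and $(I-W)^2\preceq I-W$. Next, $W^2+(I-W)^2\succeq I/2$, and all these matrices commute. Hence $S(W)\preceq2W^2$ and $I-S(W)\preceq2(I-W)^2$. With $\Gamma=(W\xi,(I-W)\xi')$, comparison (2) gives
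$$L(S(W))\le\mathbb E\varphi(\sqrt2\,\Gamma)=\tfrac12\mathbb E\bar\varphi(\sqrt2\,\Gamma)\le2^{p/2}\Phi(W).\qquad\blacksquare$$

For norms, the relaxation also controls nonlinear policies.

**Lemma 3.** *Let $\varphi$ be a finite sum of functions of the form (1). For any policy $\eta$, the matrix $S=\operatorname{Cov}(m)$ satisfies $\Phi(S)\le6K(X)^2J(\eta)$.*

*Proof.* The quantity $[Z]=(\mathbb E\varphi(Z))^{1/2}$ is a seminorm on random vectors. Taking linear parts commutes with linear maps. Applying Definition 2 to each term of $\varphi$ therefore gives $[F^{\rm lin}]\le K(X)[F]$ for every $F:\mathbb R^d\to\mathbb R^{2d}$.

Let $F(\omega)=\mathbb E[z\mid\omega]$ and $F_0(\omega)=\mathbb E[(m,0)\mid\omega]$. Since $(m,0)=\mathbb E[z\mid y]$, Jensen's inequality bounds both $[F]$ and $[F_0]$ by $J(\eta)^{1/2}$. Since $\mathbb E[m\omega^\top]=S$, we have $F^{\rm lin}(x)=(Sx,(I-S)x)$ and $F_0^{\rm lin}(x)=(Sx,0)$. Thus
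$$\big(S\xi,(I-S)\xi'\big)=F^{\rm lin}(\xi')+F_0^{\rm lin}(\xi-\xi').$$
The vector $\xi-\xi'$ has the law of $\sqrt2\,\xi$. Hence $\Phi(S)^{1/2}\le(1+\sqrt2)K(X)J(\eta)^{1/2}$, and $(1+\sqrt2)^2<6$. $\blacksquare$

### B. Concealment by a Nonlinear Signal

Our nonlinear policies publish one block of the state after adding a small function of another block. If this function is uncorrelated with the second block, the receiver's estimate of that block moves only at second order. The next lemma is a quantitative form of the usual expansion at low signal-to-noise ratio [18]. It is proved in Appendix A.

**Lemma 4.** *Let $x$ and $h\in\mathbb R^k$ be random vectors with $\mathbb E\exp\big((|x|^2+|h|^2)/\beta^2\big)\le2$, where $\beta\ge\sqrt k$. Let $s\sim\mathcal N(0,I_k)$ be independent of them, and let $y=s-\delta h$ with $0<\delta\le1/(32\beta^2)$. Then*
$$\Big(\mathbb E\big|\mathbb E[x\mid y]-\mathbb Ex\big|^2\Big)^{1/2}\le C\beta^7\big(\delta\,\|\operatorname{Cov}(x,h)\|_{op}+\delta^2\big).$$

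### C. One Period

**Theorem 1.** *For every $X$, we have $K(X)^2\le P_1(X)\le12K(X)^2$. States of dimension at most $2n$ suffice for the lower bound.*

*Proof.* The upper bound follows from Lemmas 2 and 3.

For the lower bound, take $F:\mathbb R^k\to X$ with linear part $Vx$. We must show that $\mathbb E\|Vx\|^2\le P_1(X)\,\mathbb E\|F\|^2$. Conditioning on the projection of $x$ onto the row space of $V$ preserves $Vx$ and does not increase $\mathbb E\|F\|^2$. The same holds for taking the odd part of $F$. So we may assume that $k\le n$ and that $F$ is odd. By truncation, we may also assume that $F$ is bounded. Then $h=F(x)-Vx$ is centered and uncorrelated with $x$.

Let the state be $\omega=(s,x)\sim\mathcal N(0,I_{n+k})$. With superscripts denoting blocks, let
$$\varphi(m,e)=\|Ve^x+\delta^{-1}e^s\|^2+\delta^{-3}|m^x|^2.$$

*A nonlinear policy.* Send $y=s-\delta h$. Apply Lemma 4 to the pairs $(x,h)$ and $(h,h)$. As $\delta\to0$, it gives $m^x=\mathcal O(\delta^2)$ and $\mathbb E[h\mid y]=\mathcal O(\delta)$ in $L^2$. Since $e^s=\delta(h-\mathbb E[h\mid y])$,
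$$Ve^x+\delta^{-1}e^s=F(x)-Vm^x-\mathbb E[h\mid y].$$
Hence $\mathrm{OPT}\le\mathbb E\|F\|^2+o(1)$.

*Linear policies.* Consider a linear policy with cost $J$ and $\operatorname{Cov}(m)=S$. Let $S^x$ consist of the columns of $S$ that correspond to $x$. Because $S^2\preceq S$,
$$\|S^x\|_F^2\le\mathbb E|m^x|^2\le\delta^3J.$$
Also $\mathbb E[e\mid x]=(0,x)-S^xx$. Conditioning on $x$ in the first term of $\varphi$ gives
$$J^{1/2}\ge(\mathbb E\|Vx\|^2)^{1/2}-\mathcal O(\delta^{-1})\,(\delta^3J)^{1/2},$$
where the implied constant does not depend on the policy. Thus $\mathrm{LIN}\ge(1-o(1))\,\mathbb E\|Vx\|^2$. Letting $\delta\to0$ completes the proof. $\blacksquare$

### D. Two or More Periods

A second period lets the cost prescribe a cross-covariance for the information released between the periods. A linear policy has to produce this covariance with Gaussian vectors. A nonlinear policy can produce it with any symmetric, finitely supported law.

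**Theorem 2.** *For every $X$ and every $H\ge2$, we have $P_H(X)=\tau(X)^2$. Two periods and a constant state of dimension at most $2n$ suffice for the lower bound.*

*Proof. Upper bound.* Let $Z\in X$ be square integrable. In finite dimension, the mean of a random vector lies in the convex hull of its range. So there are finitely many $v_i$ with
$$\big(\mathbb EZZ^\top,\ \mathbb E\|Z\|^2\big)=\sum_i\big(v_iv_i^\top,\ \|v_i\|^2\big).$$
A centered Gaussian $\Gamma$ with covariance $\mathbb EZZ^\top$ has the law of $\sum_ig_iv_i$. Hence $\mathbb E\|\Gamma\|^2\le\tau(X)^2\,\mathbb E\|Z\|^2$.

Given any policy, Lemma 1 provides a linear policy with the same covariances $\operatorname{Cov}(z_j)$. The Euclidean terms of the cost are unchanged, and each other term grows by a factor of at most $\tau(X)^2$.

*The instance.* Take nonzero $v_1,\dots,v_N\in X$, and let $\zeta=\pm\sqrt N\,v_i$ with a uniform sign and a uniform index. Identify their span with $\mathbb R^k$, carrying the inherited norm, in such a way that $\operatorname{Cov}\zeta=I_k$. For $x\sim\mathcal N(0,I_k)$,
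$$\mathbb E\|\zeta\|^2=\sum_i\|v_i\|^2,\qquad\mathbb E\|x\|^2=\mathbb E\Big\|\sum_ig_iv_i\Big\|^2.$$
It suffices to show that $\mathbb E\|x\|^2\le P_2(X)\,\mathbb E\|\zeta\|^2$, since further periods can be given zero cost.

Couple $x$ and $\zeta$ so that
$$\mathbb E[x\mid\zeta]=c\,\zeta\qquad\text{for some }c\in(0,1]. \tag{3}$$
For instance, given $\zeta$, let $x$ have density $1+c'\langle\zeta,\operatorname{sign}x\rangle$ relative to $\mathcal N(0,I_k)$, with $c'>0$ small. Then $x$ is standard Gaussian because $\mathbb E\zeta=0$, and $c=c'\sqrt{2/\pi}$.

Let $\omega_1=\omega_2=(s,x)\sim\mathcal N(0,I_{2k})$, and put $r=s+\delta c\,x$. A superscript $r$ denotes the same combination of blocks, so that $e^r=e^s+\delta c\,e^x$. The costs are
$$\varphi_1=\|\delta^{-1}e^r\|^2+\delta^{-3}|m^x|^2,\qquad\varphi_2=\|c^{-1}m^x\|^2+\delta^{-3}|e^r|^2. \tag{4}$$

*A nonlinear policy.* The sender draws $\zeta$ from its conditional law given $x$, and sends
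$$y_1=r-\delta\zeta,\qquad y_2=\zeta.$$
Then $y_1=s-\delta h$ with $h=\zeta-cx$, and $\operatorname{Cov}(x,h)=0$ by (3). Apply Lemma 4 to $(x,h)$, to $(\zeta,h)$, and to $(x,h)$ conditionally on each value of $\zeta$. In $L^2$, this gives respectively
$$m_1^x=\mathcal O(\delta^2),\qquad\delta^{-1}e_1^r=\zeta-\mathbb E[\zeta\mid y_1]=\zeta+\mathcal O(\delta),\qquad m_2^x=c\zeta+\mathcal O(\delta). \tag{5}$$
Moreover $e_2^r=0$, because $r=y_1+\delta y_2$. Hence $\mathrm{OPT}\le2\,\mathbb E\|\zeta\|^2+o(1)$.

*Linear policies.* Consider a linear policy with cost $J$, and put $D=m_2-m_1$. The vectors $m_1$, $D$ and $e_2$ are independent centered Gaussians whose sum is the state. Therefore
$$\delta cI=\mathbb E[rx^\top]=\mathbb E[m_1^r(m_1^x)^\top]+\mathbb E[D^r(D^x)^\top]+\mathbb E[e_2^r(e_2^x)^\top].$$
Both $\mathbb E|m_1^x|^2$ and $\mathbb E|e_2^r|^2$ are at most $\delta^3J$. For $\delta\le1$, we also have $\operatorname{Cov}(m_1^r)\preceq2I$ and $\operatorname{Cov}(e_2^x)\preceq I$. By Cauchy–Schwarz, the vectors $a=D^r/\delta$ and $b=D^x/c$ satisfy
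$$\|\mathbb E[ab^\top]-I\|_{op}\le3\sqrt{\delta J}/c.$$
It follows that
$$\operatorname{Cov}\Big(\frac{a+b}2\Big)=\operatorname{Cov}\Big(\frac{a-b}2\Big)+\frac{\mathbb E[ab^\top+ba^\top]}2\succeq\Big(1-\frac{3\sqrt{\delta J}}c\Big)I.$$
Since $e_1=D+e_2$ and $m_2=D+m_1$, Jensen's inequality gives $J\ge\mathbb E\|a\|^2+\mathbb E\|b\|^2$. By convexity and (2),
$$J\ge2\,\mathbb E\Big\|\frac{a+b}2\Big\|^2\ge2\Big(1-\frac{3\sqrt{\delta J}}c\Big)\mathbb E\|x\|^2. \tag{6}$$
Thus $\mathrm{LIN}\ge(2-o(1))\,\mathbb E\|x\|^2$. Letting $\delta\to0$ completes the proof. $\blacksquare$

The dependence of (4) on the period is inessential. A single cost function suffices if we double the dimension and let the state move from $(\omega,0)$ to $(0,\omega)$.

**Example 1.** Let $X=\ell_1^n$, as for the operator who pays for total imbalance. Pick a uniform location $i$, and let $\zeta$ be $\sqrt n\operatorname{sign}(x_i)$ times the $i$th basis vector. Then (3) holds with $c=\sqrt{2/(\pi n)}$. The operator publishes $r$ with one secretly chosen entry altered, and issues the correction in the next period. As $\delta\to0$, every linear policy costs at least
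$$\frac{\mathbb E\|x\|_1^2}{n}=1+\frac{2(n-1)}\pi$$
times as much. This is about $64$ for $n=100$. For $\ell_q^n$ with $1\le q<2$, the same policy gives a ratio of order $n^{2/q-1}$. By (F2), the one-period price stays bounded when $q>1$.

**Corollary 1.**

*(a) Over all norms and all games with state dimension $d\ge2$, the worst ratio $\mathrm{LIN}/\mathrm{OPT}$ is $\Theta(\log^2d)$ for $H=1$, and $\Theta(d)$ for every $H\ge2$.*

*(b) For any $H$, linear policies are optimal for all $X$-costs if and only if $X$ is Euclidean.*

*Proof.* (a) The vector $B_jz_j$ lies in a subspace of dimension at most $2d$. The upper bounds follow by applying (F1) and (F3) to this subspace in each period. For the lower bounds, take $n=\lfloor d/2\rfloor$ and use (F1) and Example 1. Unused state coordinates can be added freely.

(b) Sufficiency follows from Lemma 1. For necessity, Theorem 1 gives $K(X)=1$. Let $f=\frac12\|\cdot\|^2$ and $x\sim\mathcal N(0,I_n)$. For every $h$ with zero linear part, $\mathbb Ef(x+\lambda h(x))$ is then minimized at $\lambda=0$. The gradient of $f$ exists almost everywhere and grows at most linearly, so $\mathbb E\langle\nabla f(x),h(x)\rangle=0$. Hence $\nabla f$ equals its own linear part almost everywhere. By Euler's identity, $\|x\|^2=\langle\nabla f(x),x\rangle$ is a quadratic form. $\blacksquare$

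## IV. ONLINE PERSUASION WITH GENERAL CONVEX COSTS

The game is now played for $T$ rounds, with a fresh state trajectory in each round. An oblivious adversary selects the receiver types. As in the full feedback model of [1], the type in round $t$ is revealed after the sender commits to $\eta_t$. Let $\varphi_{t,j}$ and $J_t$ be the resulting costs, and assume that $\varphi_{t,j}\le M$ on the Euclidean unit ball. A *query* returns the value and a subgradient of a cost at one point.

Following [20], we say that an algorithm *attains the factor $\alpha$* against a class of policies if, for some fixed $\epsilon>0$,
$$\mathbb E\sum_{t=1}^TJ_t(\eta_t)\le\alpha\inf_\eta\sum_{t=1}^TJ_t(\eta)+\mathrm{poly}\cdot T^{1-\epsilon}. \tag{7}$$
The infimum is over the class, and $\mathrm{poly}$ is a polynomial in $d$, $H$, $M$ and $\max_j\|\Sigma_j\|_F$. In our algorithms, we treat eigendecompositions and semidefinite projections as exact.

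### A. One Period

We again normalize $\Sigma_1=I$. The sender learns on the relaxation and plays its rounding.

> **Algorithm 1: Gradient descent with spectral rounding**
>
> Set $W_1=I/2$. For $t=1,\dots,T$:
>
> 1. Put $S=S(W_t)$, and commit to $y=S\omega+w$ with independent $w\sim\mathcal N(0,S-S^2)$.
> 2. Observe the type, draw $\xi,\xi'$, and query $(a,a')\in\partial\varphi_t(W_t\xi,(I-W_t)\xi')$.
> 3. Let $\nabla_t$ be the symmetric part of $a\xi^\top-a'\xi'^\top$, and set $W_{t+1}=\Pi_{\mathscr W}(W_t-\rho\nabla_t)$.

The policy in step 1 gives $m=y$ and $\operatorname{Cov}(m)=S$. The projection clips eigenvalues to $[0,1]$, so a round takes one query and $\mathcal O(d^3)$ operations.

**Theorem 3.** *For nonnegative convex costs with growth $p$, Algorithm 1 with a suitable step size satisfies*
$$\mathbb E\sum_tJ_t(\eta_t)\le2^{p/2}\inf_{\eta\ \rm linear}\sum_tJ_t(\eta)+C_pMd^{(p+1)/2}\sqrt T.$$
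*For $X$-costs, it also satisfies*
$$\mathbb E\sum_tJ_t(\eta_t)\le\min\{12K(X)^2,\ C\log^2(d+1)\}\,\inf_\eta\sum_tJ_t(\eta)+CMd^{3/2}\sqrt T,$$
*where the infimum is over all policies.*

*Proof.* With $\lambda=\max(1,|z|)$, the growth condition gives $\varphi_t(z)\le2M\lambda^p$. A nonzero subgradient $b$ at $z$ therefore satisfies
$$\lambda|b|\le\varphi_t(z+\lambda b/|b|)\le2M(2\lambda)^p.$$
The queried point has norm at most $|(\xi,\xi')|$. Hence $\mathbb E\|\nabla_t\|_F^2\le G^2$ with $G=C_pMd^{p/2}$.

Given the past, the mean of $\nabla_t$ is a subgradient of $\Phi_t$ at $W_t$. The set $\mathscr W$ has diameter $\sqrt d$. With $\rho=\sqrt d/(G\sqrt T)$, the gradient descent bound [19] gives, for every $W\in\mathscr W$,
$$\mathbb E\sum_t\Phi_t(W_t)\le\sum_t\Phi_t(W)+G\sqrt{dT}.$$
By Lemma 2, $J_t(\eta_t)\le2^{p/2}\Phi_t(W_t)$.

Now let $W$ be the covariance of $m$ under a competing policy. If that policy is linear, Lemma 2 gives $\Phi_t(W)\le J_t(\eta)$. For a general policy, apply Lemma 3 to $\sum_t\varphi_t$. This sum is itself a squared seminorm on $\mathbb R^{2d}$. So we may also replace $X$ by the associated quotient space, which has dimension at most $2d$, and use (F1). $\blacksquare$

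### B. Markovian States

For $X$-costs, $N_{t,j}=\varphi_{t,j}^{1/2}$ is a seminorm on $\mathbb R^{2d}$. For $S\in\mathscr S$, put $\Gamma_j(S)=\operatorname{diag}(S_j,\Sigma_j-S_j)$. The next algorithm replaces each cost by a sampled quadratic lower bound.

> **Algorithm 2: Gradient descent on quadratic lower bounds**
>
> Set $S^1=(O,\dots,O)$. For $t=1,\dots,T$:
>
> 1. Commit to the linear policy of Lemma 1 that induces $S^t$.
> 2. Observe the type. For each $j$, draw $\xi\in\mathbb R^{2d}$ and query $a_{t,j}\in\partial N_{t,j}(\Gamma_j(S^t)^{1/2}\xi)$.
> 3. Let $f_t(S)=\sum_ja_{t,j}^\top\Gamma_j(S)a_{t,j}$, and set $S^{t+1}=\Pi_{\mathscr S}(S^t-\rho\nabla f_t)$.

**Theorem 4.** *Let $\Delta^2=\sum_j\|\Sigma_j\|_F^2$ and $\rho=\Delta/(M\sqrt{HT})$. For every $X$ and every $H$, Algorithm 2 satisfies*
$$\mathbb E\sum_tJ_t(\eta_t)\le2d\,\inf_\eta\sum_tJ_t(\eta)+2dM\Delta\sqrt{HT},$$
*where the infimum is over all policies.*

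*Proof.* A subgradient $a$ of a seminorm $N$ at $z_0$ satisfies $\langle a,z_0\rangle=N(z_0)$, and $|\langle a,z\rangle|\le N(z)$ for all $z$. By the second property, any policy $\eta$ with covariances $S^\eta\in\mathscr S$ has $f_t(S^\eta)\le J_t(\eta)$. By the first property and the independence of $|\xi|$ and $\xi/|\xi|$,
$$\mathbb EN(\Gamma^{1/2}\xi)^2=2d\;\mathbb E\big\langle a,\Gamma^{1/2}\xi/|\xi|\big\rangle^2\le2d\;\mathbb E[a^\top\Gamma a].$$
Summing over periods gives $\mathbb EJ_t(\eta_t)\le2d\,\mathbb Ef_t(S^t)$.

Each $f_t$ is affine. Its gradient has norm at most $M\sqrt H$, because $|a_{t,j}|^2\le M$. The set $\mathscr S$ has diameter at most $\Delta$. By [19], $\sum_tf_t(S^t)\le\sum_tf_t(S^\eta)+M\Delta\sqrt{HT}$ on every sample path. Combining the three inequalities proves the claim. $\blacksquare$

### C. Limits of Efficient Learning

Call an algorithm *query-efficient* if it accesses the norm only through queries, and their number is polynomial in $T$ and the parameters in (7). Observed costs count as queries. The algorithm may use unlimited computation and arbitrary nonlinear policies.

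**Theorem 5.** *The following hold for $X$-costs, even with a single known receiver.*

*(a) For $H=1$, no query-efficient algorithm attains a constant factor $\alpha<2$ against linear policies, even noiseless ones.*

*(b) For $H=2$ and even $d$, a query-efficient algorithm that attains a factor $\alpha(d)$ against all policies has $\alpha(d)=\Omega(d/\log d)$.*

*(c) For $H=1$ and explicitly given costs, no polynomial-time algorithm that plays linear policies attains a constant factor $\alpha<2$ against noiseless linear policies, unless $\mathrm{NP}=\mathrm{RP}$.*

Section IV of [1] states a guarantee with $\alpha=1$ against noiseless linear policies. The iterates used there are averages of projection matrices, which in general no such policy induces. Drawing a projection at random instead can raise a convex cost. Parts (a) and (c) show that this step cannot be repaired efficiently, and that the factor $2$ of Theorem 3 for $p=2$ is the best possible.

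Part (c) is proved in Appendix B. Parts (a) and (b) rest on the following lemma.

**Lemma 5.** *Let $\psi$ be a random seminorm with $\mathbb P(\psi(v)\ge|v|)\le\mu$ for every $v\ne0$. Define*
$$\|v\|_\psi=\max\{\langle a,v\rangle:\ |a|\le1,\ \psi(a)\le1\}.$$
*Fix a game of the form (1) with $H\le2$, in which only the norm is unknown. Let $\mathrm{OPT}_E$ be its value for the Euclidean norm. For every algorithm making at most $\nu$ queries, some realization of $\|\cdot\|_\psi$ gives*
$$\mathbb E\sum_tJ_t(\eta_t)\ge\big(1-(\nu+2)\mu\big)\,T\,\mathrm{OPT}_E.$$

*Proof.* Call $v$ *good* if $v=0$ or $\psi(v)<|v|$. Always $\|v\|_\psi\le|v|$. Taking $a=v/|v|$ shows equality near every nonzero good point. So the two squared norms have the same value and gradient at every good point.

Run the algorithm with the Euclidean norm, independently of $\psi$. For a given $t$, also draw a fresh play of $\eta_t$. Conditionally on all this, the queried points and the vectors $B_jz_j$ are all good with probability at least $1-(\nu+2)\mu$. On that event, the run with $\|\cdot\|_\psi$ is identical, and the fresh play has the same cost. Costs are nonnegative, so the expected cost of round $t$, averaged over $\psi$, is at least $(1-(\nu+2)\mu)\mathrm{OPT}_E$. Sum over $t$ and fix a suitable $\psi$. $\blacksquare$

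*Proof of Theorem 5(a).* Fix $1<\lambda<\sqrt2$. Let $d$ be even, and let $P$ be a uniformly random orthogonal projection of rank $d/2$. Take
$$\psi(m,e)=\lambda\,|(Pm,(I-P)e)|,\qquad\varphi(z)=\|z\|_\psi^2.$$
Then $M=1$ is admissible, and $\mathrm{OPT}_E=d$. For a fixed unit vector $v$, both $|Pv|^2$ and $|(I-P)v|^2$ have the law $\mathrm{Beta}(d/4,d/4)$. They therefore exceed $\lambda^{-2}>1/2$ with probability $e^{-\Omega(d)}$. So we may take $\mu=e^{-\Omega(d)}$.

The policy $y=P\omega$ gives $z=(P\omega,(I-P)\omega)$. Here $\|z\|_\psi\le|z|/\lambda$, so its cost is at most $d/\lambda^2$. Choose $T$ polynomial in $d$ so that the last term of (7) is at most $T$. Lemma 5 then gives $(1-o(1))d\le\alpha d/\lambda^2+1$. Hence $\alpha\ge\lambda^2$ for every $\lambda<\sqrt2$. $\blacksquare$

*Proof of Theorem 5(b).* Let $d=2n$ be large. Use the game (4) with $k=n$, $c=\sqrt{2/(\pi n)}$ and $\delta=n^{-8}$. Then $M$ is polynomial in $n$. Choose $T$ polynomial in $n$ so that the last term of (7) is at most $T$. The number $\nu$ of queries is then also polynomial in $n$.

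For the Euclidean norm, (6) rules out a linear policy with cost $J\le n$. By Lemma 1, $\mathrm{OPT}_E\ge n$.

Let $b_1,\dots,b_n$ be a uniformly random orthonormal basis, and put
$$\psi(a)=\lambda\max_i|\langle b_i,a\rangle|,\qquad\lambda^2=\frac n{2\log(4n(\nu+2))}.$$
The standard bound on spherical caps allows $\mu=2ne^{-n/(2\lambda^2)}=1/(2(\nu+2))$. By Lemma 5, the algorithm pays at least $nT/2$ for some basis.

For that basis, use the policy of Theorem 2 with $\zeta=\sqrt n\operatorname{sign}(\langle b_i,x\rangle)\,b_i$ and $i$ uniform. Then (3) holds, and $\|\zeta\|_\psi\le\sqrt n/\lambda$. In all three applications of Lemma 4, we may take $\beta=\mathcal O(\sqrt n)$, and the covariance has operator norm at most $\beta^2$. So the errors in (5) satisfy
$$\delta^{-3}\,\mathbb E|m_1^x|^2=\mathcal O(\delta n^7)=o(1),$$
and both $\delta^{-1}e_1^r-\zeta$ and $c^{-1}m_2^x-\zeta$ are $\mathcal O(\delta n^5)=o(1)$ in $L^2$. Since $\|\cdot\|_\psi\le|\cdot|$ and $\lambda^2\le n$,
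$$\mathrm{OPT}\le3n/\lambda^2=6\log(4n(\nu+2))=\mathcal O(\log n).$$
Now (7) gives $n/2\le\alpha(d)\cdot\mathcal O(\log n)+1$. $\blacksquare$

## V. CONCLUSION AND DISCUSSION

We have determined how much a Gaussian sender can lose by signaling linearly when its cost is a squared norm. With one disclosure, the loss is governed by K-convexity and is at most polylogarithmic in the dimension. The sender can then learn to come within a factor $2$ of the best linear policy, and this factor is optimal. With a persistent state, the loss is exactly the squared type 2 constant and can be linear in the dimension. Even so, in the worst case no query-efficient learner improves on linear signaling by more than a logarithmic factor.

Several questions remain. For one period, we do not know whether an efficient nonlinear policy can come within a constant factor of the optimum for every norm. For several periods, we do not know whether the factor $\mathcal O(\tau(X)^2)$ can be attained efficiently for each $X$. Our algorithms also use full feedback and restart the state in each round. Bandit feedback, and learning along a single trajectory, are not covered.

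## REFERENCES

[1] R. K. Velicheti, M. Bastopcu, S. R. Etesami, and T. Başar. Learning how to strategically disclose information. arXiv:2403.08741, 2024.

[2] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6):2590–2615, 2011.

[3] W. Tamura. Bayesian persuasion with quadratic preferences. SSRN 1987877, 2018.

[4] M. O. Sayin, E. Akyol, and T. Başar. Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems. *Automatica*, 107:9–20, 2019.

[5] M. O. Sayin and T. Başar. Bayesian persuasion with state-dependent quadratic cost measures. *IEEE Transactions on Automatic Control*, 67(3):1241–1252, 2022.

[6] O. Massicot and C. Langbort. Almost-Bayesian quadratic persuasion. arXiv:2212.13619.

[7] S. Malamud and A. Schrimpf. Persuasion by dimension reduction. arXiv:2110.08884, 2021.

[8] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6(1):131–147, 1968.

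[9] M. Castiglioni, A. Celli, A. Marchesi, and N. Gatti. Online Bayesian persuasion. In *NeurIPS*, 2020.

[10] M. Bernasconi, M. Castiglioni, A. Celli, A. Marchesi, N. Gatti, and F. Trovò. Optimal rates and efficient algorithms for online Bayesian persuasion. arXiv:2303.01296, 2023.

[11] G. Pisier. Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Annales Scientifiques de l'École Normale Supérieure*, 13:23–43, 1980.

[12] J. Bourgain. On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant. *Mathematische Nachrichten*, 119:41–53, 1984.

[13] T. Figiel and N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 33:155–171, 1979.

[14] G. Pisier. Holomorphic semi-groups and the geometry of Banach spaces. *Annals of Mathematics*, 115:375–392, 1982.

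[15] J. Hoffmann-Jørgensen and G. Pisier. The law of large numbers and the central limit theorem in Banach spaces. *Annals of Probability*, 4:587–599, 1976.

[16] V. Bhattiprolu, E. Lee, and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. In *STOC*, 2021.

[17] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

[18] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282, 2005.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[20] S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3):1088–1106, 2009.

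[21] P. Austrin, V. Guruswami, and J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing*, 46(5):1554–1573, 2017.

## APPENDIX A

**Proof of Lemma 1.** The vectors $m_j$ and $e_j$ are uncorrelated. This gives the form of $\operatorname{Cov}(z_j)$ and the bound $S_j\preceq\Sigma_j$. The lower bound on $S_j$ follows from $\mathbb E[m_j\mid y_1,\dots,y_{j-1}]=A_{j-1}m_{j-1}$.

Conversely, suppose that linear signals have induced $S_1,\dots,S_{j-1}$. The innovation $\iota=\omega_j-A_{j-1}m_{j-1}$ is Gaussian and independent of the past signals. Its covariance is $E=\Sigma_j-A_{j-1}S_{j-1}A_{j-1}^\top$. Put $U=S_j-A_{j-1}S_{j-1}A_{j-1}^\top$, so that $O\preceq U\preceq E$. Send
$$y_j=UE^\dagger\iota+w,\qquad w\sim\mathcal N(0,U-UE^\dagger U)\text{ independent}.$$
Then $\operatorname{Cov}(y_j)=\operatorname{Cov}(\iota,y_j)=U$, so $\iota-y_j$ is independent of $y_1,\dots,y_j$. Hence $m_j=A_{j-1}m_{j-1}+y_j$, which has covariance $S_j$. $\blacksquare$

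**Proof of Lemma 4.** Put $\bar x=x-\mathbb Ex$. Let $\mathbb E'$ integrate over the prior law of $(x,h)$, with $y$ held fixed. By Bayes' rule,
$$\mathbb E[\bar x\mid y]=\frac{\mathbb E'[\bar x\,\ell]}{\mathbb E'[\ell]},\qquad\ell=\exp\big(-\delta\langle y,h\rangle-\delta^2|h|^2/2\big).$$
The hypothesis gives $\mathbb E|h|^2\le\beta^2$, and $\mathbb E|x|^p+\mathbb E|h|^p\le C_p\beta^p$ for all $p\ge1$. By Jensen's inequality,
$$\mathbb E'[\ell]\ge\exp(-\delta\beta|y|-\delta^2\beta^2/2)\ge\exp(-1-\delta|y|^2/2).$$
The inequality $|e^u-1-u|\le\frac12u^2e^{\max(u,0)}$ gives
$$\big|\ell-1+\delta\langle y,h\rangle\big|\le\delta^2(1+|y|)^2(1+|h|)^4\,e^{\delta(|y|^2+|h|^2)/2}.$$
By Cauchy–Schwarz, $\mathbb E\big[|\bar x|(1+|h|)^4e^{\delta|h|^2/2}\big]\le C\beta^5$. Therefore
$$\big|\mathbb E[\bar x\mid y]\big|\le C\beta^5\big(\delta\|\operatorname{Cov}(x,h)\|_{op}+\delta^2\big)(1+|y|)^2e^{\delta|y|^2}.$$
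Finally, $|y|^2\le2|s|^2+2\delta^2|h|^2$. Hence $\mathbb E(1+|y|)^8\le C\beta^8$ and $\mathbb Ee^{4\delta|y|^2}\le2(1-16\delta)^{-k/2}\le C$. Another application of Cauchy–Schwarz bounds the $L^2$ norm of $(1+|y|)^2e^{\delta|y|^2}$ by $C\beta^2$. $\blacksquare$

## APPENDIX B

**Proof of Theorem 5(c).** We use the following theorem of [21]. Fix $\kappa\ge1$, and consider CNF formulas with $2\kappa+1$ literals per clause. It is NP-hard to distinguish formulas that have an assignment satisfying at least $\kappa$ literals in every clause from unsatisfiable formulas.

Given such a formula on $n$ variables, let the state be standard Gaussian with $n$ blocks of dimension $k$. For a literal $l$ of variable $i$, put $a_l=|e^{(i)}|/\sqrt k$ if $l$ is positive, and $a_l=|m^{(i)}|/\sqrt k$ if it is negative. In every round, use the cost $N^2$, where $N$ is the seminorm
$$N(m,e)=\max_{\text{clauses }\mathcal C}\ \frac1{\kappa+1}\sum_{l\in\mathcal C}a_l.$$

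Suppose that an assignment satisfies at least $\kappa$ literals in every clause. Reveal exactly the blocks of its true variables. Then $a_l=0$ for every true literal, so this noiseless linear policy costs at most
$$\mathbb E\max_i|\omega^{(i)}|^2/k\le1+\sqrt{2n/k}.$$

Conversely, any linear policy defines an assignment: set variable $i$ to true when $\mathbb E|m^{(i)}|^2\ge k/2$. Every false literal then has $\mathbb Ea_l^2\ge1/2$. The Gaussian Poincaré inequality gives $\operatorname{Var}(a_l)\le1/k$. So if this assignment violates a clause, the policy costs at least
$$(\mathbb EN)^2\ge b:=\Big(\frac{2\kappa+1}{\kappa+1}\Big)^2\Big(\frac12-\frac1k\Big).$$

Given $\alpha<2$, choose a large constant $\kappa$, and let $k$ be a large constant multiple of $n$. Then $\alpha(1+\sqrt{2n/k})\le b-2\gamma$ for a constant $\gamma>0$. Run the algorithm for polynomially many rounds, so that the last term of (7) is at most $\gamma T$.

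For a formula of the first kind, the expected average cost is at most $b-\gamma$. By Markov's inequality, with probability at least $\gamma/b\ge\gamma/2$, some policy played costs less than $b$. That policy yields a satisfying assignment, which can be computed and checked in polynomial time. For an unsatisfiable formula, this never happens. Hence $\mathrm{NP}=\mathrm{RP}$. $\blacksquare$
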